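# THE MEMORY COST OF WHITENING IS UNAVOIDABLE IN ONE-UNIT LINEAR INDEPENDENT COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks whether one source can be extracted from non-whitened mixtures more cheaply than by whitening them. For $m$ mixtures whose covariance has condition number $\kappa$, whitening takes about $m^2\log\kappa$ bits of memory. We prove that, for sufficiently large $\kappa$, every one-pass algorithm with $T$ samples needs $\Omega(m^2\log\kappa/\log^3T)$ bits, even if its output only has to correlate weakly with some source. The bound holds for every source distribution with a regular density, including uniform and Laplace sources. In particular, an algorithm that keeps a bounded number of vectors needs $2^{\Omega(m^{1/3})}$ samples in the worst case. Two algorithms complement the bound. The first shows that the exponent $3$ cannot be lowered below $2$. The second shows that, for binary sources, a bounded number of vectors and polynomially many samples suffice.

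*Index Terms*— Independent component analysis (ICA), non-whitening, one-pass algorithm, memory lower bound, condition number.

## 1. INTRODUCTION

Linear Independent Component Analysis (ICA) recovers independent sources from unknown linear mixtures. Most algorithms, among them FastICA [1], begin by whitening the observations. Others update a full demixing matrix equivariantly [2]. In both cases, performance does not depend on the conditioning of the mixture, but an $m\times m$ matrix has to be stored.

This cost seems excessive in the one-unit problem, whose answer is a single vector. Shen, Diepold and Hüper [3] pointed out that non-whitened FastICA does not remove it, since each iteration solves a linear system in the covariance matrix. They proposed a conjugate gradient (CG) algorithm on the sphere instead and studied its local convergence. The underlying question is whether any algorithm can cope with arbitrary mixtures without paying for whitening.

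The study of such memory–sample tradeoffs was opened by Raz's theorem on parity learning [4]. For real linear systems, quadratic memory is necessary when only about $m$ equations are available [5]. For isotropic Gaussian regression to accuracy $\epsilon$, subquadratic memory forces $\Omega(m\log\log(1/\epsilon))$ samples [6], recently improved to $\Omega(m\log(1/\epsilon))$ [7]. Polynomial tradeoffs are known for one non-Gaussian component in white Gaussian noise [8]. Exponential bounds are known for convex feasibility [9, 10], and we borrow the idea of a layered instance from that work. There, however, a specially designed oracle withholds the deep layers. In ICA, every sample involves all layers, and the sources need not have any rotational symmetry.

In this work, we answer the question for one-pass algorithms and severely ill-conditioned mixtures. For every regular source distribution, an algorithm with $M$ bits and $T$ samples must satisfy

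$$M\log^3T=\Omega(m^2\log\kappa),\tag{1}$$

provided that $\log\kappa$ exceeds a constant multiple of $m^2\log^3T$. Thus, with polynomially many samples, whitening is optimal in both its number of entries and their precision, up to a factor $\log^3m$. We deduce (1) from a statement that does not even use independence. For any prescribed projection of the sources, there is a random invertible mixture through which an algorithm with little memory sees only that projection.

Section 2 fixes the model and notation. Section 3 proves the lower bound. Section 4 gives the two complementary algorithms.

## 2. PRELIMINARIES

We consider the noiseless model

$$w=As,\qquad A\in\mathcal A_\kappa:=\{A\in\mathbb R^{m\times m}:\ \kappa^{-1}I\preceq AA^\top\preceq I\}.\tag{2}$$

In ICA, the $s_i$ are independent with zero mean and unit variance. The covariance of $w$ is then $C=AA^\top$, and the correlation of $x^\top w$ with $s_i$ is $(A^\top x)_i/|A^\top x|$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Logarithms are binary.

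A *one-pass algorithm* with $M$ bits has $2^M$ states. It reads $T$ fresh samples. After each, it changes state by an arbitrary Borel rule, which may be random and may depend on time. Its output is a function of the final state. Samples are read exactly, and computation within a step is unrestricted.

For a matrix $P$ indexed by states, put $\|P\|_*=\max_v\sum_o|P_{vo}|$. This norm is submultiplicative and equals $1$ on stochastic matrices.

The lower bound uses only the following property of the sources.

**Assumption 1** *For all $N\in\mathbb R^{m\times m}$, the total variation distance between the laws of $Ns$ and $s$ is at most $\beta|N-I|$.*

This holds with $\beta=(b+1)m$ for independent standardized sources whose densities satisfy $\int(1+|t|)\,|dp_i(t)|\le b$. Indeed, if the joint density $p$ is smooth, the density of $e^{tH}s$ moves in $L^1$ at speed

$$\|\operatorname{div}(p(z)Hz)\|_1\le|\operatorname{tr}H|+b\sum_{i,j}|H_{ij}|\le(b+1)m|H|.$$

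For $|N-I|\le1/2$, write $N=e^H$ with $|H|\le2|N-I|$. For other $N$ the claim is trivial. Densities of bounded variation follow by mollification. Uniform, Laplace, logistic and Gaussian sources are all covered.

**Parameters.** Let $c_0>0$ be a small absolute constant. Throughout Section 3, the integer $r<m$ and the numbers $T=2^L$, $\kappa$ and $M$ satisfy

$$\max(m,\beta)\le T\le2^{c_0r},\qquad \log\kappa\ge \frac{m^2L^3}{c_0},\qquad M\le\frac{c_0r^2\log\kappa}{L^3}.\tag{3}$$

Set

$$d=\Big\lfloor\frac r{L+1}\Big\rfloor,\quad k=\Big\lfloor\frac d{10^4}\Big\rfloor,\quad q=8k,\quad\Lambda=\kappa^{1/(20L)},\quad\varepsilon=\Lambda^{-4}.$$

The symbol $\Xi$ denotes a quantity $2^{O(m^2L)}$. Its implied constant is absolute, does not depend on $c_0$, and may change between occurrences. It absorbs all factors $(mT)^{O(m^2)}$. For small $c_0$,

$$k\ge1,\qquad 2^M\le\Lambda^{kd/100},\qquad\Xi^{L+1}/\Lambda\le1/T.\tag{4}$$

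On any real matrix space, $\gamma$ denotes the probability density proportional to $e^{-|Z|^2}$.

**Null measures.** A finite complex measure $\lambda$ on a matrix space is *null* if

$$\hat\lambda(U):=\int e^{\mathrm i\langle U,Y\rangle}\,d\lambda(Y)=0\quad\text{whenever }\operatorname{rank}U\le k.$$

This property is preserved by translations, convolutions and maps $Y\mapsto P_1YP_2$. If the adjoint of a linear map takes only values of rank at most $k$, then the map sends every null measure to zero. Examples are

$$Y\mapsto Ys,\qquad Y\mapsto P_1Y+P_2YP_3\quad(\operatorname{rank}P_1+\operatorname{rank}P_3\le k).\tag{5}$$

A measure is *local* if the columns of all matrices in its support lie in one subspace of dimension at most $q$.

## 3. A MEMORY BOUND FOR NON-WHITENED ONE-UNIT ALGORITHMS

In this section, we regard the transition matrix of an algorithm over a time interval as a function of $A$. The proof alternates two facts.

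- A function that null measures almost annihilate can, after slight smoothing, be represented by $4k$ matrix–vector products with signed weights (Section 3.1).
- A product of two such functions is again almost annihilated, once one random layer of $A$ is fixed (Section 3.3).

Thus each layer doubles the time that the algorithm needs.

### 3.1. Reduction to Few Matrix–Vector Products

Fix $q\le p\le m$ and put $\eta=T^{-8}$. Let $V\in\mathbb C^{p\times p}$ have density proportional to

$$\exp\big(-|V|^2-|V^*V-I|^2/(2\eta^2)\big),$$

and let $\chi$ be the law of $\operatorname{Re}VV^*$. Integration over $|V-I|\le\eta$ shows that the normalizing factor is at most $\Xi$. Since $|\operatorname{Re}VV^*-I|\le|V^*V-I|$, we obtain

$$\chi\{|N-I|>T^{-4}\}\le\Xi e^{-T^8/2}\le T^{-4},\qquad\int|N|\,d\chi\le\Xi.\tag{6}$$

We now decompose $\chi$. For $t=1/(1+\mathrm i\theta)$ with $\theta\in\mathbb R$, let $\nu_t$ be the image of the complex measure $(\pi t)^{-p}e^{-|z|^2/t}dz$ on $\mathbb C^p$ under $z\mapsto\operatorname{Re}zz^*$. For real symmetric $Q$,

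$$\hat\nu_t(Q)=\frac1{\det(I-\mathrm itQ)},\qquad\int e^{\operatorname{tr}N/2}\,d|\nu_t|\le(2/|t|)^p.\tag{7}$$

Let $\Theta$ be Hermitian with density proportional to $e^{-\eta^2|\Theta|^2/2}$ and eigenvalues $\theta_1,\dots,\theta_p$. Then

$$e^{-|V^*V-I|^2/(2\eta^2)}=\mathbb E\,e^{-\mathrm i\operatorname{tr}\Theta(V^*V-I)}.$$

Right multiplication of $V$ by a unitary matrix diagonalizes $\Theta$ and preserves $VV^*$. Hence, with $t_a=1/(1+\mathrm i\theta_a)$,

$$\chi=\mathbb E\big[c(\Theta)\,\nu_{t_1}*\cdots*\nu_{t_p}\big],\qquad|c(\Theta)|\le\Xi.\tag{8}$$

Choose $2k+1$ of the $t_a$, which are almost surely distinct. With $a,b$ ranging over the chosen indices, put

$$\ell_a=\prod_{b\ne a}\frac{t_b}{t_b-t_a},\qquad
\lambda=\mathop{*}_a\nu_{t_a}-\sum_a\ell_a\mathop{*}_{b\ne a}\nu_{t_b}.\tag{9}$$

If $\operatorname{rank}Q\le2k$, then $\det(I-\mathrm itQ)$ has degree at most $2k$ in $t$. Lagrange interpolation at $t=0$ gives $\sum_a\ell_a\det(I-\mathrm it_aQ)=1$. Thus $\hat\lambda(Q)=0$.

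Next, we show that $\lambda$ is an average of local null measures. It is invariant under orthogonal conjugation and supported on positive semidefinite matrices of rank at most $4k+2\le q$. It is therefore the average of the images of one invariant measure $\lambda'$ on $q\times q$ matrices under $N\mapsto ONO^\top$, where $O$ is a uniform orthonormal $p\times q$ frame.

We use the zonal polynomial formula [11, Section 7.2]:

$$\int_{O(n)}\langle Q,ONO^\top\rangle^j\,dO=\sum_{\alpha}\frac{\mathcal C_\alpha(Q)\,\mathcal C_\alpha(N)}{\mathcal C_\alpha(I_n)}.\tag{10}$$

The sum is over partitions of $j$ with at most $n$ parts. Each $\mathcal C_\alpha$ depends only on the nonzero eigenvalues. On matrices of rank at most $2k$, those with more than $2k$ parts vanish and the others are linearly independent.

Formula (10) with $n=p$ gives $\int\mathcal C_\alpha\,d\lambda'=\int\mathcal C_\alpha\,d\lambda=0$ whenever $\alpha$ has at most $2k$ parts. With $n=q$, it then shows that all moments of $\langle Q,N\rangle$ under $\lambda'$ vanish if $\operatorname{rank}Q\le2k$. The exponential moment in (7) implies $\hat\lambda'(Q)=0$. The symmetric part of a matrix of rank $k$ has rank at most $2k$, so $\lambda'$ is null. Its images are local and null, as claimed.

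Apply (9) repeatedly in (8), deleting one factor at a time until $2k$ remain. This produces at most $p^{p+1}$ terms. We have

$$\Big|\frac{t_b}{t_b-t_a}\Big|=\frac{|1+\mathrm i\theta_a|}{|\theta_a-\theta_b|},$$

and each pair $\{a,b\}$ occurs at most once along a sequence of deletions. By (7), the total variation of all terms, weighted by $e^{\operatorname{tr}N/2}$, is at most

$$\Xi\prod_a|1+\mathrm i\theta_a|^{2p}\prod_{a<b}\big(1+|\theta_a-\theta_b|^{-1}\big).$$

The variables $\eta\theta_a$ have joint density at most $e^{-|x|^2/2}\prod_{a<b}(x_a-x_b)^2$. This cancels the singularities, so the expectation is at most $\Xi$.

Each remaining convolution involves $2k$ complex vectors, that is, $4k$ real columns. Their density is a constant multiple of $\gamma$ in modulus. We conclude

**Lemma 1** *The probability measure $\chi$ satisfies (6) and has a decomposition*

$$\chi=\omega+\int(\delta_{N_\xi}*\lambda_\xi)\,d\varpi(\xi).$$

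*Here $\omega$ is the image under $S\mapsto SS^\top$ of a measure $g(S)\gamma(S)\,dS$ on $\mathbb R^{p\times4k}$ with $|g|\le\Xi$. The measure $\varpi$ is positive, each $\lambda_\xi$ is local and null, and $\iint e^{|N|/2}\,d|\lambda_\xi|\,d\varpi\le\Xi$.*

### 3.2. Spread Measures

In this subsection, we collect three facts about measures on $\mathbb R^{d\times q}$. They are matrix analogues of the density-restoring partition in [12], of Lindsey's lemma, and of slicing estimates for Frostman measures [13].

A *cell* is a set

$$c=\{Z:|(Z-Z_0)K|\le1\},$$

where $K\in\mathbb R^{q\times q}$ has all singular values at least $1$. Its *chart* is the map $Z\mapsto(Z-Z_0)K$ onto the unit ball $\mathbb B$. Put $D(c)=|\det K|$. For a positive measure $\nu$, let $\nu(1)$ be its mass and define

$$[\nu]_a=\sup_cD(c)^{ad}\,\nu(c).$$

A probability measure on $\mathbb B$ is *spread* if $[\nu]_{0.9}\le2$.

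Let $0\le h\le\gamma$ and $\tau=\Lambda^{-kd/30}$. While $[h]_{0.9}>\tau$, choose a cell attaining more than half this supremum and remove the restriction of $h$ to it. A cell inside a chart is again a cell, with matrix $KK'$. Hence each removed piece, normalized and viewed in its chart, is spread.

Since $\int_ch\le D(c)^{-d}$, each chosen cell has

$$D(c)\le(2/\tau)^{10/d}<\Lambda^{k/2}.$$

The mass removed in each step is thus bounded below, and the process ends. Always choosing the first admissible cell in a countable dense family makes it measurable in any parameter of $h$. This proves

**Lemma 2** *Every $0\le h\le\gamma$ splits into finitely many disjointly supported pieces and a remainder. The remainder has mass at most $\tau$ on every unit ball. Each normalized piece is spread in the chart of a cell whose matrix has at most $k/2$ singular values above $\Lambda$.*

Now let $\mu$ and $\nu$ be finite positive measures, each supported in a unit ball. Define

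$$\Phi(U)=\sup_{|\phi|,|\psi|\le1}\Big|\iint\phi(X)\psi(Z)\,e^{\mathrm i\langle U,X^\top Z\rangle}\,d\mu(X)\,d\nu(Z)\Big|.$$

Translations only change $\phi$ and $\psi$, so we may take both balls to be $\mathbb B$. After right rotations, the phase is $\sum_{a,l}\sigma_lX_{al}Z_{al}$, where the $\sigma_l$ are the singular values of $U$. Put $\Delta=\prod_l\max(1,\sigma_l)$.

Consider one term $\sigma xz$ with $\sigma>1$. Set $n=\lceil2\pi\sigma\rceil$ and $h=(2\pi/(\sigma n))^{1/2}\in[1/(2\sigma),1/\sigma]$. Rounding toward zero, write $x=hj+\xi$ and $z=hj'+\zeta$. Then

$$\sigma xz=2\pi jj'/n+(\sigma\xi)z+(hj)(\sigma\zeta).$$

The first term gives a submatrix of the order-$n$ Fourier matrix, of norm at most $\sqrt n$. Each other term is a function of $x$ times a function of $z$, both bounded by $1$. The same is true of $\sigma xz$ when $\sigma\le1$. Expanding their exponentials in power series costs at most $e^{2dq}$ in total.

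Each grid box is covered by $\Xi$ cells with $D(c)=\Delta$. The vector of box masses of $\mu$ therefore has squared norm at most $\Xi\,\mu(1)[\mu]_{0.8}\Delta^{-0.8d}$, and similarly for $\nu$. The tensor product of the Fourier matrices has norm at most $\Xi\Delta^{d/2}$. Thus

$$\Phi(U)\le\Xi\,\big(\mu(1)\nu(1)[\mu]_{0.8}[\nu]_{0.8}\big)^{1/2}\Delta^{-0.3d}.$$

Take the geometric mean of this bound and $\Phi\le\mu(1)\nu(1)$, with weights $0.04$ and $0.96$. The resulting decay is $\Delta^{-0.012d}\le\Delta^{-12q}$. The Jacobian of the singular value decomposition is at most $\Xi\Delta^{2q}$, so integration gives

**Lemma 3** *For $\mu$ and $\nu$ as above,*

$$\int(1+|U|)\,\Phi(U)\,dU\le\Xi\,\big(\mu(1)\nu(1)\big)^{0.98}\big([\mu]_{0.8}[\nu]_{0.8}\big)^{0.02}.\tag{11}$$

Finally, let $\mu$ be spread. For a Borel set $c$, put

$$\mathcal D_c(Z)=\int\Big|\int_ce^{\mathrm i\langle U,X^\top Z\rangle}\,d\mu(X)\Big|\,dU,\qquad
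\mathcal M(Z)=\sup_{\text{cells }c}D(c)^{0.8d}\,\mathcal D_c'(Z),$$

where $\mathcal D'_c(Z)$ is the essential supremum of the density of $X^\top Z$ under $\mu|_c$, or infinity if there is no density. The quantity $\mathcal D'_c$ increases with $c$. Fourier inversion gives $\mathcal D'_c\le\mathcal D_c$. We bound the integral of $\mathcal M$ over any unit ball.

Consider the cells meeting $\mathbb B$ with $2^\ell\le D(c)<2^{\ell+1}$. A right rotation makes the columns of $K$ orthogonal without changing the cell. Round the entries of $K$ to multiples of $1/q$, obtaining $K'$. Round those of $Z_0K'$ to multiples of $1/(dq)$, obtaining $W$. Then

$$c\subset c':=\{Z:|ZK'-W|\le2\}\subset\{Z:|(Z-Z_0)K|\le5\}.$$

Hence $\mu(c')\le\Xi2^{-0.9d\ell}$. There are at most $(\ell+2)^q$ choices for the dyadic lengths of the columns of $K$. For each, there are at most $\Xi2^{(q+d)\ell}$ pairs $(K',W)$. So at most $\Xi2^{2d\ell}$ sets $c'$ occur.

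Partition a given unit ball into sets $\Omega_{c'}$ according to which $c'$ maximizes $\mathcal D_{c'}(Z)$. Apply (11) to $\mu|_{c'}$ and Lebesgue measure on $\Omega_{c'}$. By Hölder's inequality, the integral of the maximum is at most

$$\Xi\sum_{c'}\big(\mu(c')\operatorname{vol}\Omega_{c'}\big)^{0.98}\le\Xi\,2^{-0.882d\ell}\,2^{0.04d\ell}.$$

Multiplying by $2^{0.8d(\ell+1)}$ and summing over $\ell\ge0$, we obtain

**Lemma 4** *If $\mu$ is spread, then $\mathcal M$ has integral at most $\Xi$ over every unit ball. Moreover, by its definition, every Borel set $\Omega\subset\mathbb R^{q\times q}$ satisfies*

$$\big[\mu|_{\{X:\,X^\top Z\in\Omega\}}\big]_{0.8}\le\mathcal M(Z)\operatorname{vol}\Omega.$$

### 3.3. The Effect of One Layer

This is the only subsection that uses the memory bound. Let $f(Z,B)$ be a Borel function with values in complex $2^M\times2^M$ matrices and $\|f\|_*\le1$. For $X\in\mathbb R^{d\times q}$ and $Y\in\mathbb R^{q\times q}$, put

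$$F_X(Y)=\int f(Z,X^\top Z+Y)\,\gamma(Z)\,dZ.\tag{12}$$

We bound $\mathbb E\|\int F_X\,d\lambda\|_*$ for $X\sim\gamma$ and null $\lambda$.

Splitting $f$ into four parts, we may assume that its entries are nonnegative. We may also assume that $\lambda$ has a density. Indeed, convolution with a narrow Gaussian keeps $\lambda$ null. It changes the expectation arbitrarily little, because $(Z,X^\top Z)$ has a density and translation is continuous in $L^1_{\rm loc}$.

*Step 1: decomposition in $X$.* Let $v(X)$ be a row attaining the norm. For each $v$, apply Lemma 2 to $\gamma\,\mathbf 1\{v(X)=v\}$. Cover the space by a lattice of unit balls and use $\min(\tau,a)\le\sqrt{\tau a}$. This shows that the remainders have total probability at most $2^M\Xi\sqrt\tau\le\Xi/\Lambda$.

Condition on one piece. Then $v$ is fixed and $X=X_0+X'K^{-1}$, where $X'$ has a spread law $\mu$. Define

$$Y'=K^\top Y,\qquad f_o(Z,B)=f_{vo}(Z,X_0^\top Z+K^{-\top}B).$$

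The entries of row $v$ are $F_o(Y)=\int f_o(Z,X'^\top Z+Y')\gamma(Z)\,dZ$. Write $K^\top=K_++K_-$ with $\operatorname{rank}K_+\le k/2$ and $\|K_-\|\le\Lambda$.

*Step 2: decomposition in $Z$.* For each $o$ and $B$, apply Lemma 2 to $f_o(\cdot,B)\gamma$. The remainders $h_0^{o,B}$ contribute to $\mathbb E_\mu\sum_oF_o(Y)$ at most

$$\sum_o\iint h_0^{o,B}(Z)\,\mathcal D_{\mathbb B}(Z)\,\mathbf 1\{|B-Y'|\le|Z|\}\,dZ\,dB\le2^M\Xi\tau^{0.49}\le\Xi/\Lambda.\tag{13}$$

Here we applied (11) on each ball of the same cover, followed by (4).

Index the other pieces by $i$, suppressing their dependence on $B$. Write $i\sim o$ if piece $i$ belongs to $o$. Let it have density $h_i$, mass $\pi_i$, cell parameters $(Z_i,K_i)$, and spread law $\nu_i$. For each $B$ we have $\sum_ih_i\le\gamma$.

Let $\rho_i(X',G)$ be the density at $G$ of $X'^\top Z$ under $h_i$. By (11), it has a bounded $C^1$ version for $\mu$-almost every $X'$. Apart from the remainders, Fubini's theorem gives, almost everywhere,

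$$F_o(Y)=\int\sum_{i\sim o}\rho_i(X',B-Y')\,dB.$$

Choose orthogonal projections $P_i$ of corank at most $k/2$ with $\|P_iK_i\|\le\Lambda$. Put $H_i=K_-YP_i$ and

$$\tilde F_o(Y)=\int\sum_{i\sim o}\rho_i(X',B-Y'+H_i)\,dB.$$

Since $Y'-H_i=K_+Y+K_-Y(I-P_i)$, each term integrates to zero against $\lambda$ by (5). It remains to compare $F_o$ and $\tilde F_o$.

*Step 3: comparison.* Fourier inversion in the chart of piece $i$ gives

$$|\partial_H\rho_i(X',G)|\le|HK_i|\,\pi_i\,|\det K_i|^q\,\psi_i(X')\,\mathbf 1\{|(G-X'^\top Z_i)K_i|\le1\},$$

where

$$\psi_i(X')=\int|U|\,\Big|\int e^{\mathrm i\langle U,X'^\top Z\rangle}\,d\nu_i(Z)\Big|\,dU.$$

Let $\mu_G$ be the restriction of $\mu$ to the event in the indicator. By (11), $\int\psi_i\,d\mu_G\le\Xi[\mu_G]_{0.8}$.

For every $Z$ in cell $i$, that event implies $|(G-X'^\top Z)K_i|\le2$. This confines $X'^\top Z$ to a set of volume at most $\Xi|\det K_i|^{-q}$. It is also impossible unless $|G|\le|Z|+2$. Apply Lemma 4 and average over $Z\sim h_i/\pi_i$ to get

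$$\mathbb E_\mu|\partial_H\rho_i(X',G)|\le\Xi\,|HK_i|\int h_i(Z)\,\mathcal M(Z)\,\mathbf 1\{|G|\le|Z|+2\}\,dZ.\tag{14}$$

The determinant has cancelled, so we can sum over cells of all shapes.

Use (14) along $G=B-Y'+tH_i$ for $0\le t\le1$. Since $|H_i|\le\Lambda|Y|$ and $|H_iK_i|\le\Lambda^2|Y|$, we obtain, together with (13),

$$\mathbb E_\mu\sum_o|F_o-\tilde F_o|\le\frac\Xi\Lambda+\Xi\Lambda^2|Y|\int\gamma(Z)\,\mathcal M(Z)\,\big(|Z|+2+\Lambda|Y|\big)^{q^2}dZ.$$

By Lemma 4, the last integral is at most $\Xi(1+\Lambda|Y|)^{q^2}$. If the right side of (15) below is finite, this estimate also justifies integrating $\tilde F_o$ term by term. We conclude

**Lemma 5** *For $F_X$ as in (12) and every null measure $\lambda$,*

$$\mathbb E\Big\|\int F_X\,d\lambda\Big\|_*\le\Xi\int\big(\Lambda^{-1}+\Lambda^2|Y|\big)\big(1+\Lambda|Y|\big)^{q^2}\,d|\lambda|(Y).\tag{15}$$

### 3.4. The Lower Bound

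Let $\Pi$ be an orthogonal projection of rank $r$. Assumption 1 is invariant under rotations of $s$, so we may take $\Pi$ to select the first $r$ coordinates.

Put $p_j=m-jd$. Draw independent $X_j\in\mathbb R^{d\times p_j}$ from $\gamma$ for $1\le j\le L+1$, and define

$$A_{L+1}=I,\qquad A_{j-1}=\Psi_j(A_j),\qquad\Psi_j(A')=\begin{pmatrix}I_d&0\\X_j^\top&\varepsilon A'\end{pmatrix}.\tag{16}$$

Except with probability $\Xi/\Lambda$, all $\|X_j\|\le\Lambda/2$. On this event, $\|A_0\|\le\Lambda$ and $\|A_0^{-1}\|\le\Lambda^{5(L+1)}$, so $A_0/\Lambda\in\mathcal A_\kappa$. Our mixing matrix is $A_0/\Lambda$ conditioned on this event. Scaling is immaterial, and conditioning changes probabilities by at most $1/T$. We therefore analyze $A_0$ itself.

*Smoothing.* Let $\mathcal I$ be a dyadic interval of $2^j$ steps, with halves $\mathcal I'$ and $\mathcal I''$. Let $P^\circ_{\mathcal I}(A')$ be the transition matrix over $\mathcal I$ when $A_j$ is replaced by $A'$. It depends on $X_1,\dots,X_j$.

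Using Lemma 1 in the appropriate dimension, define

$$\mathcal SP(A')=\int P(A'N)\,d\chi(N),\qquad\mathcal RP(A')=\int P(A'N)\,d\omega(N).$$

Set $P_{\mathcal I}=P^\circ_{\mathcal I}$ for $j=0$. For $j\ge1$, set

$$P_{\mathcal I}=\big(\mathcal SP_{\mathcal I'}\cdot\mathcal SP_{\mathcal I''}\big)\circ\Psi_j.$$

All these matrices $P_{\mathcal I}$ are stochastic.

In $P^\circ_{\mathcal I}$, replacing $A'$ by $A'N$ amounts to replacing $s$ by $\operatorname{diag}(I,N)s$. Assumption 1, (6) and $\beta\le T$ give $\|\mathcal SP^\circ_{\mathcal I}-P^\circ_{\mathcal I}\|_*\le4T^{-2}$ everywhere. There are fewer than $2T$ dyadic intervals. Writing $P$ and $P^\circ$ for the whole run, we have

$$\|\mathcal SP-P^\circ\|_*\le8/T.\tag{17}$$

*Induction over the layers.* Define

$$\delta_j=\max_{|\mathcal I|=2^j}\ \sup_{\|A'\|\le\Lambda}\ \mathbb E\,\|(\mathcal S-\mathcal R)P_{\mathcal I}(A')\|_*.$$

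A single step is an average of bounded functions of $A's$. Hence $\delta_0=0$ by Lemma 1 and (5).

For $j\ge1$, put $\tilde P=(\mathcal RP_{\mathcal I'}\cdot\mathcal RP_{\mathcal I''})\circ\Psi_j$. The matrix $\Psi_j(A'N)$ is independent of $X_1,\dots,X_{j-1}$ and has norm at most $1+\|X_j\|+|N|$. Markov's inequality therefore gives

$$\mathbb E\|(P_{\mathcal I}-\tilde P)(A'N)\|_*\le\Xi\delta_{j-1}+\Xi(1+|N|)/\Lambda.$$

Its integral against $\chi+|\omega|$ is at most $\Xi(\delta_{j-1}+1/\Lambda)$.

It remains to bound $(\mathcal S-\mathcal R)\tilde P(A')$. Join the two matrices $S$ occurring in $\tilde P$ into one matrix with $q$ columns. Denote its first $d$ rows by $Z$ and its other rows by $S_2$. By (16), for any argument $A''$,

$$\tilde P(A'')=\Xi\iint f_{S_2}\big(Z,\ X_j^\top Z+\varepsilon A''S_2\big)\,\gamma(Z)\gamma(S_2)\,dZ\,dS_2.$$

Here $\|f_{S_2}\|_*\le1$, and $f_{S_2}$ depends on neither $X_j$ nor $A''$.

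Take one term $\delta_{N_\xi}*\lambda_\xi$ of Lemma 1, so that $A''=A'(N_\xi+N)$. By locality, the columns of $A'N$ lie in the range of a fixed orthonormal $p_j\times q$ frame $E$. Condition on $S_2$, on $X_1,\dots,X_{j-1}$ and on $X_j(I-EE^\top)$. The inner integral then has the form (12), with

$$X=X_jE\sim\gamma,\qquad Y=\varepsilon E^\top A'NS_2,\qquad|Y|\le\Lambda^{-3}|N||S_2|.$$

The image of $\lambda_\xi$ under $N\mapsto Y$ is null. Lemma 5 bounds the contribution by

$$\frac\Xi\Lambda\int(1+|N||S_2|)^{q^2+1}\,d|\lambda_\xi|(N).$$

Integration over $S_2$ and $\xi$ gives at most $\Xi/\Lambda$. Therefore

$$\delta_j\le\Xi(\delta_{j-1}+1/\Lambda),$$

and $\delta_L\le1/T$ by (4). Together with (17), this yields

$$\mathbb E\|P^\circ(A_L)-\mathcal RP(A_L)\|_*\le10/T.\tag{18}$$

The same holds if $A_{L+1}$ is any fixed matrix of norm at most $1$.

*The last layer.* Write $X=X_{L+1}$. The matrix $\mathcal RP(A_L)$ is an average over $S\sim\gamma$, with weights bounded by $\Xi$, of the stochastic matrices $P(A_LSS^\top)$. Split $S$ into $Z\in\mathbb R^{d\times4k}$ and $S_2$ as before. These matrices depend on $X$ and $A_{L+1}$ only through

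$$X^\top Z+\varepsilon A_{L+1}S_2.\tag{19}$$

Passing from $A_0$ to $A_0\Pi$ replaces $A_{L+1}$ by a projection. In (19), this is equivalent to shifting the Gaussian matrix $X$ by at most $\varepsilon|S_2|/\sigma_{\min}(Z)$. Since $\mathbb E\operatorname{tr}(Z^\top Z)^{-1}=8k/(d-4k-1)$, the matrix $\mathbb E\,\mathcal RP(A_L)$ changes by at most $\Xi\varepsilon$.

Next, let $(x',x'')$ be the last $d+p_{L+1}$ coordinates of an output $x$. The corresponding coordinates of $A_0^\top x$ are

$$\varepsilon^L(x'+Xx'',\ \varepsilon x'').$$

Thus $|(I-\Pi)A_0^\top x|>|A_0^\top x|/T$ implies $|x'+Xx''|<T\varepsilon|x''|$.

Suppose that the final state is drawn from $P(A_LSS^\top)$. Condition on that state, on $S$, on $X_1,\dots,X_L$ and on $X^\top Z$. Along a unit vector orthogonal to the columns of $Z$, the component of $Xx''$ is still Gaussian with variance $|x''|^2/2$. The event therefore has probability at most $2T\varepsilon$. Its weight under $\mathcal RP(A_L)$ is at most $\Xi\varepsilon$.

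Combining both observations with (18), we conclude

**Theorem 1** *Assume (3), and let $\Pi$ be an orthogonal projection of rank $r$. There is a random $A\in\mathcal A_\kappa$ such that the following holds for every law of $s$ satisfying Assumption 1 and every one-pass algorithm with $M$ bits and $T$ samples.*

*(i) The laws of the final state on the streams $As$ and $A\Pi s$, averaged over $A$, have total variation distance $O(1/T)$.*

*(ii) On the stream $As$, the output $x$ satisfies $|(I-\Pi)A^\top x|\le|A^\top x|/T$ with probability $1-O(1/T)$.*

To apply this to ICA, fix $0<\rho<1$. Divide the sources into $r=\lfloor m/\lceil4/\rho^2\rceil\rfloor$ groups, each of size at least $4/\rho^2$. Let $\Pi$ project onto the vectors that are constant on each group. Then $|\Pi e_i|\le\rho/2$ for every $i$. By (ii), with probability $1-O(1/T)$, every correlation is at most $\rho/2+1/T$ in absolute value. Rounding $T$ up to a power of two gives

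**Corollary 1** *For every $0<\rho<1$ there is $c>0$ with the following property. Let the independent standardized sources satisfy Assumption 1, and let*

$$\max(m,\beta)\le T\le2^{cm},\qquad\log\kappa\ge c^{-1}m^2\log^3T.$$

*Suppose that, for every $A\in\mathcal A_\kappa$, a one-pass algorithm with $M$ bits and $T$ samples outputs, with probability at least $1/2$, a vector $x\ne0$ such that $x^\top w$ has absolute correlation at least $\rho$ with some source. Then*

$$M\ge\frac{c\,m^2\log\kappa}{\log^3T}.$$

**Remark 1** Let $\kappa\ge2^{m^3}$, $\beta=m^{O(1)}$ and $0<a\le1$. An algorithm with $O(m^{2-a})$ words of $\log\kappa$ bits then needs $2^{\Omega(m^{a/3})}$ samples. This covers the CG algorithm of [3], with any direction update, when it uses such words and estimates its expectations from fresh samples. It does not conflict with local convergence statements for exact expectations.

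**Remark 2** Theorem 1 allows dependent sources. Its proof is unchanged if the law of $s$ depends on time and on the current state, provided that each law satisfies Assumption 1. Part (i) also rules out testing between two such fixed laws that agree after projection by $\Pi$. For example, the algorithm cannot tell whether half of the sources are Gaussian or uniform.

## 4. TWO COMPLEMENTARY ALGORITHMS

In this section, $\kappa\ge2^{m^3}$ and $m$ is large.

### 4.1. Whitening by Blocks

Assume that $\mathbb Es_i^8=O(1)$ and that some source has kurtosis bounded away from zero. Fix an integer $1\le J\le m^{1/3}$. We orthogonalize the coordinate vectors in the inner product $\langle u,v\rangle_C=u^\top Cv$, but store only the diagonal blocks of the result. The rest is recomputed recursively, in the spirit of [14].

By Chebyshev's inequality, sample averages estimate $\langle u,v\rangle_C$ within $\eta_0\|u\|_C\|v\|_C$. For $n$ such estimates to be simultaneously correct with probability $1-o(1)$, it suffices to use $O(mn/\eta_0^2)$ samples for each. We take $\eta_0=m^{-\Theta(J)}$ with a large constant.

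At each step, select a coordinate whose residual norm, called the *pivot*, is maximal up to a factor $2$. Start a new block after $\lceil m/J\rceil$ coordinates, or when the pivot falls below $\kappa^{-1/J}$ times the first pivot of the block. All pivots lie in $[\kappa^{-1/2},1]$, so there are $O(J)$ blocks.

Let $R_j$ be the $C$-orthogonal projection away from the coordinates of the first $j$ blocks. For each index $a$ in block $j$, we store a vector $t_a$ supported on that block. We maintain that $b_a=R_{j-1}t_a$ is within $O(m^{-10})$ of the exact Gram–Schmidt vector.

Let $\tilde R_0$ be the identity. To compute an approximation $\tilde R_ju$, repeat

$$u\leftarrow\tilde R_{j-1}u,\qquad u\leftarrow u-\sum_a\langle u,\tilde R_{j-1}t_a\rangle_C\,\tilde R_{j-1}t_a,$$

using estimated inner products and forming one summand at a time. These updates preserve $R_ju$. If $\tilde R_{j-1}$ has relative error $\eta_{j-1}$, one round changes $e=\|u-R_ju\|_C$ to at most

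$$e/10+O(m\eta_{j-1})\big(e+\|R_ju\|_C\big).$$

All inputs and their residuals have norms between $\kappa^{-O(1)}$ and $\kappa^{O(1)}$. Hence $O(\log\kappa)$ rounds in $O(\log\kappa)$-bit arithmetic give relative error $\eta_j=O(m\eta_{j-1})\le m^{-10}$.

This procedure also works for an unfinished last block, so it supplies the pivots. To obtain a new $t_a$, normalize the computed residual and keep its entries in the current block. This preserves the stated invariant.

Pivoting makes every entry of the exact triangular factor at most twice the diagonal entry of its row. For $t$ supported on block $j$, whose first pivot is $\pi$, back substitution gives

$$2^{-O(m)}\kappa^{-1/J}\pi|t|\le\|R_{j-1}t\|_C\le2m\pi|t|.$$

Thus $O(m+J^{-1}\log\kappa)$ bits per entry suffice, with one scale factor per block. The $t_a$ occupy $O(m^2\log\kappa/J^2)$ bits. The recursion stack occupies $O(Jm\log\kappa)$ bits, which is no larger because $J^3\le m$. The number of estimates is $(m\log\kappa)^{O(J)}$.

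Finally, estimate all fourth moments of the signals $b_a^\top w$, one at a time, to accuracy $m^{-5}$. Their $O(m^4\log m)$ bits also fit. They determine the kurtosis of $x^\top w$, for all $x=\sum_ay_ab_a$ with $|y|=1$, within $O(m^{-3})$.

For $z=A^\top x/|A^\top x|$, this kurtosis is $\sum_i\operatorname{kurt}(s_i)z_i^4$ [15]. Its modulus is at most $\max_i|\operatorname{kurt}(s_i)|\cdot\max_iz_i^2$. A maximizer of the estimated modulus therefore has $\max_iz_i^2\ge1-O(m^{-3})$. We output its recomputed approximation and conclude

**Theorem 2** *Under the moment assumptions above, for every $1\le J\le m^{1/3}$ there is a one-pass algorithm with $O(m^2\log\kappa/J^2)$ bits and $(m\log\kappa)^{O(J)}$ samples. For every $A\in\mathcal A_\kappa$, it attains absolute correlation at least $1-1/m$ with a source, with probability $1-o(1)$.*

With $O(m^2\log\kappa)$ bits, the $b_a$ can instead be read from a stored sample covariance, using $m^{O(1)}$ samples. Hence Corollary 1 is tight up to $O(\log^3m)$ for sufficiently large polynomial $T$.

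### 4.2. Binary Sources

Let $s$ be uniform on $\{\pm1\}^m$, so that Assumption 1 fails. As in lattice methods [16], integer relations then reveal the sources.

Draw $u$ uniformly from $\{1,\dots,2^{m^3}\}^m$. For a nonzero integer vector $z$, some entry of $Az$ has modulus at least $(m\kappa)^{-1/2}$. Therefore

$$\Pr\big\{|u^\top Az|<\tfrac12(m\kappa)^{-1/2}\big\}\le2^{-m^3}.$$

With probability $1-o(1)$, this happens for no nonzero $z$ with entries bounded by $m^{2m}$.

Store the scalars $u^\top w_t$ for $t\le2m$, with $O(\log\kappa)$ bits each. Let $S$ be the corresponding $m\times2m$ source matrix. The stored numbers decide whether $Sc=0$ for every integer vector $c$ with entries bounded by $m^m$. Such vectors span $\ker S$ by Cramer's rule, so the row space of $S$ is known.

The matrix $S$ has rank $m$ except with probability $m2^{-m}$. By Odlyzko's theorem [17], the span of $m$ random sign vectors in $\mathbb R^{2m}$ contains, with probability $1-o(1)$, no sign vectors other than these and their negatives. Thus $S$ is determined up to the order and signs of its rows, which we absorb into $A$. The same test with one extra column identifies the source vector of each later sample.

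Now read $2m$ further samples, keeping their source vectors and one coordinate of each observation. This determines one row of $A$ to any prescribed accuracy $\kappa^{-O(1)}$. Store a random offset $\theta\in[0,1]$ with $O(\log\kappa)$ bits. As in [18], with probability $1-o(1)$ every such reading agrees with the same integer matrix $\tilde A=\lfloor\kappa^2A+\theta\rfloor$, formed entrywise.

We finish by modular arithmetic, as in linear-space solvers [19]. Each minor of $\tilde A$ has $O(m\log\kappa)$ bits. It is determined by its residues modulo $O(m^2)$ primes of $\lceil m^{-1}\log\kappa\rceil$ bits. Modulo one such prime, all of $\tilde A$ fits in $O(m\log\kappa)$ bits and is read from $2m^2$ samples.

Incremental Chinese remaindering thus computes a minor from $O(m^4)$ samples. Cramer's rule gives $\tilde A^{-\top}e_1$ one coordinate at a time, and each is kept to $O(\log\kappa)$ bits. Since $\|\kappa^{-2}\tilde A-A\|\,\|A^{-1}\|\le m\kappa^{-3/2}$, we conclude

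**Theorem 3** *For binary sources there is a one-pass algorithm with $O(m\log\kappa)$ bits and $O(m^5)$ samples. For every $A\in\mathcal A_\kappa$, it attains absolute correlation at least $1-1/m$ with a source, with probability $1-o(1)$.*

**Remark 3** Binary and uniform sources give the same covariance matrix. Yet with $O(m\log\kappa)$ bits, the former need $O(m^5)$ samples and the latter need $2^{\Omega(m^{1/3})}$. The cost of avoiding whitening is therefore not determined by the covariance alone.

**Remark 4** Theorems 2 and 3 bound memory and samples, not running time. At $\kappa=2^{m^3}$, our results place the best exponent of $\log T$ in (1) between $2$ and $3$, but do not determine it. The lower bound requires $\log\kappa$ to be polynomially large in $m$. It does not cover moderate condition numbers or repeated passes over stored data.
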